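# PAIRWISE EXCHANGE ON RANDOM INSTANCES OF LINEAR ARRANGEMENT AND PARTITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to improve a linear arrangement of circuit components is to exchange two of them whenever this lowers the weighted wire length. We determine how long this can go on when every pair of the $n$ components has an independent random weight. If the weights are uniform on $[0,1]$, then with high probability the longest sequence of improving exchanges, over all starting arrangements, has length $2^{\Theta(\sqrt{n\log n})}$. Hence pairwise exchange does not have polynomial smoothed complexity. For two-way partitioning we prove the opposite. If all pair weights are independent, lie in $[-1,1]$, and have densities at most $\phi$, then the longest sequence of improving exchanges has expected length at most $\phi n^{O(1)}$. The best earlier bound known to us is quasi-polynomial.

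**Keywords and Phrases**

Linear arrangement, graph partitioning, pairwise exchange, local search, smoothed complexity.

## 1 INTRODUCTION

An instance of the *Graph Optimal Linear Arrangement* (GOLA) problem consists of a set $V$ of $n\ge2$ vertices and a weight $w(u,v)$ for each pair of them. We put $w(u,u)=0$. An *arrangement* is a bijection $\sigma:V\to\{1,\dots,n\}$, and one seeks to minimize

$$cost(\sigma)=\sum_{u<v}w(u,v)\,|\sigma(u)-\sigma(v)|. \tag{1}$$

This is the two-pin case of the circuit arrangement problem studied by Bhasker and Sahni [BHAS87]. It is NP-hard ([GARE76]), even to approximate within any constant factor ([BONN26]).

Bhasker and Sahni compared several heuristics on random instances. The inner loop of the one they recommend makes improving *pairwise exchanges*, in which two vertices trade positions, until none is left. They report running times but give no bound for this loop. Call a sequence of moves, each of which strictly lowers the cost, a *descent*. With small integer weights, as in their experiments, every descent is short because the cost is a small integer.

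For general weights, the usual explanation of the speed of local search is smoothed analysis ([SPIE04]). For $\phi\ge1$, we call the weights *$\phi$-smooth* if all $\binom n2$ of them are independent, lie in $[-1,1]$, and have densities at most $\phi$. One then bounds the length of the *longest descent*, over all starting points and all choices of improving moves.

Much of this work concerns cuts. For moves that transfer one vertex across a cut, the bound is polynomial when all pair weights are random ([ANGE17] and [BIBA19]). It is quasi-polynomial when only the edges of a given graph have random weights ([ETSC17] and [CHEN20]). For exchanges across a bisection, with all pair weights random, Chen, Guo, Vlatakis-Gkaragkounis, and Yannakakis [CHEN24] obtained $\phi n^{\mathrm{polylog}\,n}$. In the other direction, Michel and Scott [MICH23] designed a graph on which moves of three vertices can take $2^{\Omega(\sqrt n)}$ steps after its edge weights are perturbed. A general framework appears in [GIAN22]. We know of no earlier result of this kind for linear arrangement.

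We prove three results.

1. For $\phi$-smooth GOLA instances, the longest pairwise exchange descent has expected length at most $\phi\,2^{O(\sqrt{n\log n})}$ (Theorem 2.1).
2. The order of the exponent is exact. If the weights are independent and uniform on $[0,1]$, then with high probability there is a descent of length $2^{\Omega(\sqrt{n\log n})}$ (Theorem 3.1). No part of the instance is designed. Only the start and the moves are chosen with knowledge of the weights.
3. For two-way partitioning with $\phi$-smooth weights, and moves that transfer at most $k$ vertices, the longest descent has expected length at most $\phi n^{O(k)}$ (Theorem 4.1). The case $k=2$ makes the bound of [CHEN24] polynomial. The case $k=3$ shows that the behavior found in [MICH23] disappears when all pairs are perturbed.

## 2 AN UPPER BOUND FOR LINEAR ARRANGEMENT

We begin with a standard estimate (see [ETSC17] and [ANGE17]).

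**Lemma 2.1:** Let the weights be $\phi$-smooth. Take $r$ linear forms in the weights whose coefficient matrix has an $r\times r$ minor of absolute value at least $\delta>0$. The probability that each form lies in a prescribed interval of length $\varepsilon$ is at most $(\phi\varepsilon)^r/\delta$.

**Proof:** Fix the weights outside the minor. The other $r$ weights must then lie in a set of volume at most $\varepsilon^r/\delta$. □

Let $\psi(\sigma)$ be the integer vector with entries $\psi_{uv}=|\sigma(u)-\sigma(v)|$. The *dimension* of a set of arrangements is the affine dimension of their vectors $\psi(\sigma)$.

**Lemma 2.2:** A set of arrangements of dimension $r$ has at most $2\cdot3^r$ members.

**Proof:** Suppose that, for every three vertices, all members agree on which is in the middle. This information determines the two end vertices, and then the order as seen from either end. So there are at most two members.

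Otherwise, take three vertices on which the members disagree, and divide the set into at most three classes according to the middle one. The equation $\psi_{uv}+\psi_{vz}=\psi_{uz}$ holds exactly when $v$ is in the middle. So each class has dimension less than $r$, and induction applies. □

**Theorem 2.1:** Let the weights be $\phi$-smooth. Fix any set of moves under which an arrangement has at most $n^2$ neighbors. There is an $L_0=\phi\,2^{O(\sqrt{n\log n})}$ such that, for every $t\ge1$, the longest descent exceeds $tL_0$ with probability at most $t^{-2}$. In particular, its expected length is at most $2L_0$.

**Proof:** Let $r=\lceil\sqrt{n\log_2n}\,\rceil\ge2$ and $M=2\cdot3^{r-1}$. Any $M$ consecutive moves of a descent visit $M+1$ distinct arrangements. By Lemma 2.2, these have dimension at least $r$.

Let $\sigma_0$ be the first of them. For $1\le i\le r$, let $\sigma_i$ be the first whose vector is outside the affine hull of $\psi(\sigma_0),\dots,\psi(\sigma_{i-1})$. The predecessor of $\sigma_i$ has its vector in this hull. So, given $\sigma_0,\dots,\sigma_{i-1}$, there are at most $Mn^2$ possibilities for $\sigma_i$. The number of possible sequences is therefore at most

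$$n!\,(Mn^2)^r\le(2^rMn^2)^r.$$

For each sequence, the $r$ differences $cost(\sigma_0)-cost(\sigma_i)$ are linearly independent integer forms in the weights. By Lemma 2.1, they all lie in $[0,\varepsilon]$ with probability at most $(\phi\varepsilon)^r$.

Take $\varepsilon=1/(t\phi2^rMn^2)$. Except with probability $t^{-r}$, every $M$ consecutive moves of every descent gain more than $\varepsilon$. Two costs differ by at most $n^3$, so every descent then has length at most $2Mn^3/\varepsilon$. □

The theorem covers both pairwise exchange and the single insert move of [BHAS87].

## 3 LONG DESCENTS

**Theorem 3.1:** Let all $\binom n2$ weights be independent and uniform on $[0,1]$. With probability $1-\exp(-\Omega(n^{1/8}))$, there is a pairwise exchange descent of length $2^{\Omega(\sqrt{n\log n})}$.

Only $\Theta(\sqrt{n\log n})$ vertices will move. We first fix their moves. We then place the other vertices so that each of these moves has a very small positive gain. The idea of using the starting configuration to cancel the randomness appears in [MICH23].

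The sum of all distances is the same in every arrangement. So replacing $w$ by $2w-1$ does not change the set of descents. Throughout this section, we therefore take the weights to be uniform on $[-1,1]$. We also assume that $n$ is large.

### 3.1 Rotations

Fix an arrangement $\sigma_0$ and $s$ of its positions. Call these the *sites* $1,\dots,s$, from left to right. Let $u_j$ be the vertex at site $j$. To *rotate* an interval $[a,b]$ of sites is to move $u_b$ to site $a$, and $u_j$ to site $j+1$ for $a\le j<b$. Rotating a singleton does nothing. Let $E(I)$ be the change in cost when the interval $I$ alone is rotated.

A partition $\Pi$ of the sites into intervals defines an arrangement $\sigma_\Pi$, obtained by rotating every interval of $\Pi$. We need two facts about these arrangements.

First, splitting $[a,b]$ into $[a,j]$ and $[j+1,b]$ exchanges $u_j$ and $u_b$ and moves nothing else. So a split, or a merge of two adjacent intervals, is one pairwise exchange.

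Second,

$$cost(\sigma_\Pi)=cost(\sigma_0)+\sum_{I\in\Pi}E(I). \tag{2}$$

Indeed, (1) is the sum, over all prefixes of the arrangement, of the weight leaving the prefix. Rotating $[a,b]$ changes the vertex set only of prefixes that include site $a$ and exclude site $b$. No other interval of $\Pi$ changes these sets.

**Lemma 3.1:** Let $s\ge6$ be even. One can give each interval $I$ a height $H(I)\in[0,2^s]$, with singletons at height 0, so that the following holds. There is a sequence of at least $2^{s/4-1}$ splits and merges, using only intervals of at most five sites, in which every step lowers the total height by exactly 1.

**Proof:** For each even $b$ with $6\le b\le s$, consider these seven steps, in which singletons are not shown:

$$\begin{aligned}[b-1,b]&\to[b-2,b]\to[b-2,b-1]\to[b-3,b-1]\to[b-4,b-1]\\&\to[b-5,b-1]\to[b-5,b-2]\to[b-5,b-4],\ [b-3,b-2].\end{aligned} \tag{3}$$

For $b=2$ and $b=4$, let $[b-1,b]$ split into singletons in one step. Define $N_2=N_4=1$ and $N_b=7+N_{b-2}+N_{b-4}$. By induction, $2^{b/4-1}\le N_b\le2^b$.

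Give the first seven intervals of (3) the heights $N_b,N_b-1,\dots,N_b-6$. Those with an even right end have sizes 2, 3, 4, and those with an odd right end have sizes 2, 3, 4, 5. So no interval receives two heights. Give $[1,2]$ and $[3,4]$ height 1, and all other intervals height 0. Every listed step now lowers the total height by 1.

Start with $[s-1,s]$ and singletons. Always apply the step that belongs to the leftmost interval with more than one site. Only singletons lie to its left, so the step is possible. This continues for $N_s$ steps. □

**Example 3.1:** For $s=6$, the indices of the vertices at the six sites run through

123465, 123645, 123546, 125346, 152346, 512346, 412356, 214356, 124356, 123456.

The total height falls from 9 to 0. □

By (2), it remains to find $\sigma_0$ such that $E(I)$ is very close to $2^{-s}H(I)$ for every interval of at most five sites.

### 3.2 Hitting a Target with Random Vectors

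The volume argument below adapts Lueker's analysis of random subset sums [LUEK98]. We use the maximum norm, and put $\gamma=10^{-4}$.

**Lemma 3.2:** There is a constant $c>0$ such that the following holds for all large $D$. Let $G_1,\dots,G_{D-1}$ be groups of $D$ points each, all independent and uniform in $[-1,1]^5$. With probability at least $1-e^{-cD}$, for every $y\in\mathbb R^5$ with $\|y\|\le D^2/8$ one can choose $X_i\in G_i$ so that

a) $\|\sum_i iX_i-y\|\le D^{-cD}$, and

b) $|\sum_iX_i(j)|\le4|y(j)|/D+3\gamma D$ for each coordinate $j$.

**Proof:** Let $h=\lfloor\gamma D/2\rfloor$ and $m=D-1-2h$. The first $m$ groups are used to come near $y$, and the last $2h$ to remove the remaining error.

With probability $1-e^{-\Omega(D)}$, every group has a point within $\gamma$ of every point of $[-1,1]^5$. Let $\bar y=y/(1+\dots+m)$. Then $|\bar y(j)|\le4|y(j)|/D^2\le1/2$. Write $e_i=\sum_{l\le i}l(X_l-\bar y)$. For $i=1,\dots,m$, choose $X_i$ within $\gamma$ of $\bar y-e_{i-1}/i$. By induction, $\|e_i\|\le\gamma i$ and $\|X_i-\bar y\|\le2\gamma$.

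This gives b), however the last $2h$ points are chosen. It leaves a remainder $y'=y-\sum_{i\le m}iX_i$ with $\|y'\|\le\gamma D$.

Let $B=[-D/4,D/4]^5$, and let $\mu$ be volume scaled so that $\mu(B)=1$. Put $\eta=D^{1-h/10}/4$ and $A_0=[-\eta,\eta]^5$, so that $\mu(A_0)=D^{-h/2}$. For $1\le l\le h$ and $i=m+l$, define

$$A_l=B\cap\bigcup_{X\in G_i}(A_{l-1}+iX).$$

Fix $A_{l-1}$, and let $p=\mu(A_{l-1})$. Since $D/2\le i\le D$, each point of $B$ belongs to a random translate $A_{l-1}+iX$ with probability at least $4^{-5}p$.

Expose the points of $G_i$ one at a time, and put $\beta=4^{-5}/6$. While less than $2/3$ of $B$ is covered, the next translate adds measure at most $p$, with expectation at least $2\beta p$. So it adds at least $\beta p$ with conditional probability at least $\beta$. By the Chernoff bound, with probability $1-e^{-\Omega(D)}$,

$$\mu(A_l)\ge\min\{2/3,\ \beta^2Dp/2\}\ge\min\{2/3,\ \sqrt D\,p\}.$$

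Hence $\mu(A_h)\ge2/3$ with probability $1-e^{-\Omega(D)}$. The last $h$ groups give a second such set, $A'_h$. These events do not depend on $y$.

The sets $A_h$ and $y'-A'_h$ lie in a common cube of measure $(1+2\gamma)^5<4/3$, so they meet. Thus $y'$ is within $2\eta$ of a sum $\sum_{i>m}iX_i$. For small enough $c$, this gives a). □

### 3.3 The Starting Arrangement

**Proof of Theorem 3.1:** Let $c_0=\min\{1/30,\,c/3\}$ and $D=\lfloor\sqrt{n/\ln n}\rfloor$. Let $s$ be the largest even integer not exceeding $c_0\sqrt{n\ln n}$. Then $s\le cD\ln D$, so

$$48D^{-cD}\le48e^{-s}<2^{-s}. \tag{4}$$

Space the sites $D$ apart, with site $s$ at position $n$. The $D-1$ positions between sites $a$ and $a+1$ form *block* $a$. Let $R_a$ be the set of vertices that $\sigma_0$ places at or to the right of site $a+1$, with $R_s=\emptyset$. Let $z_1,\dots,z_{D-1}$ be the vertices of block $a$, from left to right. Define

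$$F_a(u)=\sum_{z\notin R_a}w(u,z)-\sum_{z\in R_a}w(u,z),\qquad M_a(u)=\sum_i i\,w(u,z_i).$$

For $a<b$, let $\Delta(a,b)=E([a,b])-E([a+1,b])$. This is the change in cost when $u_a$, at site $a$, is exchanged with $u_b$, at site $a+1$. The distance from $u_a$ changes by $D$ for a vertex on the left, by $-D$ for a vertex on the right, and by $D-2i$ for $z_i$. The changes for $u_b$ are the negatives of these. Hence

$$\Delta(a,b)=D\big(F_a(u_a)-F_a(u_b)+2w(u_a,u_b)\big)-2M_a(u_a)+2M_a(u_b). \tag{5}$$

For $a<b\le\min\{a+4,s\}$, we want $\Delta(a,b)$ to equal

$$\tau(a,b)=2^{-s}\big(H([a,b])-H([a+1,b])\big)\in[-1,1].$$

By (5), it suffices that

$$M_a(u_a)=\tfrac D2F_a(u_a),\qquad M_a(u_b)=\tfrac D2F_a(u_b)-Dw(u_a,u_b)+\tfrac12\tau(a,b). \tag{6}$$

The right sides of (6) depend only on $R_a$ and on $u_a,\dots,u_{a+4}$. So we can build $\sigma_0$ from right to left.

Before looking at the weights, set aside disjoint candidate lists $C_1,\dots,C_s$ of $\lceil n^{1/4}\rceil$ vertices each. Let $C$ be their union. Divide $P=V-C$ into five nearly equal pools $P_0,\dots,P_4$. For $a=s,s-1,\dots,1$, *stage* $a$ consists of the following steps. The last two are omitted when $a=s$.

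a) Choose $u_a\in C_a$ with $|F_a(u_a)|\le\gamma D$.

b) Divide the first $D(D-1)$ unplaced vertices of $P_{a\bmod5}$, in a fixed order, into $D-1$ groups of size $D$. Regard a vertex $z$ as the point $(w(u_a,z),\dots,w(u_{a+4},z))$. If $a+4>s$, pad with independent dummy coordinates whose targets are 0.

c) Choose $z_i$ from the $i$th group so that both conclusions of Lemma 3.2 hold, with $y$ given by the right sides of (6).

Ties are broken by a fixed rule. A step that cannot meet its requirement makes the first available choice. The pools never run out, since $sD\le n/30$ and $D^2=o(n)$. At the end, all unplaced vertices go to the left of site 1.

Observe that stages $s,\dots,a$ look only at weights incident with $C_a\cup\dots\cup C_s$. We now check that, with the stated probability, every step succeeds.

*Step a) succeeds.* By Hoeffding's inequality, with probability $1-\exp(-\Omega(n^{1/4}))$ we have $|\sum_{z\in C}w(u,z)|\le s$ for all $u\in C$. Assume this, and condition on all weights except those between $C_a$ and $P$. This fixes $R_a$.

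At most $s$ vertices of $C$ lie in $R_a$. So, for $u\in C_a$, the vertices of $C$ contribute a fixed amount of absolute value at most $3s$ to $F_a(u)$. The contribution of $P$ is a sum of independent uniform variables, with total variance between $n/6$ and $n/3$. Since $3s+\gamma D\le4s$, the Berry–Esseen theorem gives

$$\Pr\big[\,|F_a(u)|\le\gamma D\,\big]\ge\Omega(D/\sqrt n)\,e^{-48s^2/n}-O(n^{-1/2})\ge n^{-1/8}.$$

These events are independent for different $u\in C_a$. So all candidates fail with probability at most $\exp(-n^{1/8})$.

*Lemma 3.2 applies to the groups.* The groups of stage $a$ are determined by the stages numbered $a+5$ or more. They are therefore independent of the weights between $C_a\cup\dots\cup C_{a+4}$ and $P$. For each of the at most $n^5$ possible tuples $(u_a,\dots,u_{a+4})$, the event of Lemma 3.2 fails with probability at most $e^{-cD}$. By a union bound, we may assume that it holds for all tuples at all stages. The event covers every target of norm at most $D^2/8$, including targets that depend on the weights.

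*The targets are in range.* The target for a vertex $u$ in (6) has absolute value at most $D|F_a(u)|/2+2D$. The set $R_{a-1}$ is obtained from $R_a$ by adding block $a$ and $u_a$. So, if stage $a$ succeeds, part b) of Lemma 3.2 gives

$$|F_{a-1}(u)|\le|F_a(u)|+2\big(2|F_a(u)|+8+3\gamma D\big)+2\le5|F_a(u)|+7\gamma D.$$

The vertex $u_b$ takes part only in stages $b,b-1,\dots,b-4$. At these stages, $|F_a(u_b)|$ is at most $1,12,67,342$, and $1717$ times $\gamma D$, respectively. By induction over the stages, every target is at most $0.086D^2+2D\le D^2/8$ in absolute value.

Thus all stages succeed with probability $1-\exp(-\Omega(n^{1/8}))$. By (5), each $\Delta(a,b)$ with $b\le a+4$ is then within $4D^{-cD}$ of $\tau(a,b)$. Summing at most four of these, we obtain

$$|E(I)-2^{-s}H(I)|\le16D^{-cD}$$

for every interval of at most five sites. A split or merge involves three intervals. By (2) and (4), each step of Lemma 3.1 changes the cost by at most $-2^{-s}+48D^{-cD}<0$. These steps form a descent of length at least $2^{s/4-1}$. □

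## 4 TWO-WAY PARTITIONING

The construction of Section 3 rests on (2), which says that changes in disjoint parts of the line do not interact. We now replace the line by two sides, where any two moving vertices interact. For $x\in\{0,1\}^n$, let

$$cut(x)=\sum_{u<v,\ x_u\ne x_v}w(u,v).$$

A *$k$-move* changes at most $k$ coordinates. A pairwise exchange across a bisection is a 2-move.

**Theorem 4.1:** Let the weights be $\phi$-smooth, and let $k\ge1$. Let $L$ be the greatest length of a sequence of $k$-moves along which $cut$ is strictly monotone. There is an $L_1=\phi n^{O(k)}$ such that $\Pr[L>tL_1]\le1/t$ for all $t\ge1$. The expectation of $L$ is at most $\phi n^{O(k)}$.

**Definitions:** Two points are *adjacent* if they differ by a $k$-move. Connectedness refers to this relation. Let $\Psi(x)$ be the vector of all $x_u$ and all products $x_ux_v$ with $u<v$. For a nonempty $U\subseteq\{0,1\}^n$, let $d(U)$ and $\rho(U)$ be the affine dimensions of $U$ and $\Psi(U)$. Thus the polynomials of degree at most 2, viewed as functions on $U$, form a space of dimension $\rho(U)+1$. Neither dimension changes when coordinates are complemented, and $d(U)\le\rho(U)\le n^2$. A set $U$ is *crowded* if it is connected and $|U|>d(U)^2+1$. □

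We shall show that $cut$ is unlikely to be nearly constant on any crowded set.

### 4.1 Crowded Sets

The next lemma is in the spirit of the Kneser-type inequalities for products of codes in [MIRA15].

**Lemma 4.1:** Let $U=U_1\cup U_2$, where $U_1$ and $U_2$ have exactly one common point. Then

$$\rho(U)-d(U)\ge\tfrac12\big(d(U_1)+d(U_2)-d(U)\big).$$

**Proof:** Choose affine bases $B_1\subseteq U_1$ and $B_2\subseteq U_2$ that contain the common point. Extend $B_1$ to an affine basis $B$ of $U$, using points of $B_2$. Exactly $m=d(U_1)+d(U_2)-d(U)$ points of $B_2$ remain outside $B$. Let $z_1,\dots,z_m$ be their vectors of barycentric coordinates with respect to $B$. These vectors are linearly independent, and each has at least two nonzero entries.

The functions of degree at most 2 on $U$ that vanish on $B$ form a space of dimension $\rho(U)-d(U)$. This space contains the product of any two different barycentric coordinates. Evaluating these products at our $m$ points gives $\rho(U)-d(U)\ge m-\dim N$, where

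$$N=\Big\{\alpha\in\mathbb R^m:\ \sum_i\alpha_iz_iz_i^T\text{ is diagonal}\Big\}.$$

It remains to show that $\dim N\le m/2$. Assume $N\ne0$, and choose $\alpha\in N$ whose support contains that of every member of $N$. Discard the indices outside this support. Let $Z$ have the remaining $z_i$ as its columns.

The diagonal matrix $Z\,\mathrm{diag}(\alpha)Z^T$ has the same column space as $Z$. So, after its zero rows are deleted, $Z$ is square and invertible. For any $\alpha'\in N$, the matrix

$$\big(Z\,\mathrm{diag}(\alpha')Z^T\big)\big(Z\,\mathrm{diag}(\alpha)Z^T\big)^{-1}=Z\,\mathrm{diag}(\alpha'_i/\alpha_i)\,Z^{-1}$$

is diagonal and has the $z_i$ as eigenvectors. If an eigenvector of a diagonal matrix has two nonzero entries, its eigenvalue is repeated. Hence every value among the ratios $\alpha'_i/\alpha_i$ occurs at least twice. So $N$ is covered by finitely many subspaces of dimension at most $m/2$, and $\dim N\le m/2$. □

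**Lemma 4.2:** Every crowded set contains a crowded set $U$ with $\rho(U)-d(U)\ge\rho(U)/7$.

**Proof:** Take a minimal crowded subset $U$. A spanning tree of $U$ has $e>d(U)^2$ edges, and $e\ge2$. By grouping the branches at a centroid, split it into two subtrees that share one vertex and have $e_1,e_2\ge e/3$ edges. Their vertex sets $U_1$ and $U_2$ are not crowded. Therefore

$$d(U_1)+d(U_2)\ge\sqrt{e_1}+\sqrt{e_2}\ge\big(\sqrt{1/3}+\sqrt{2/3}\,\big)\sqrt e\ge\tfrac43d(U).$$

Lemma 4.1 gives $\rho(U)-d(U)\ge d(U)/6$, which is equivalent to the claim. □

### 4.2 Counting

There are too many crowded sets for a direct union bound. We show instead that, for a minimal counterexample $U$, a basis of $\Psi(U)$ can be described with $O(k\log n)$ bits per element.

**Lemma 4.3:** There is an absolute constant $A$ with the following property. Let the weights be $\phi$-smooth, let $t\ge1$, and put $\varepsilon=1/(t\phi n^{Ak})$. With probability at least $1-1/t$, the function $cut$ varies by more than $\varepsilon$ on every crowded set.

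**Proof:** For $0\le j\le n^2$, let $\varepsilon_j=(1+5(n^2-j))\varepsilon$. Call $U$ *thin* if $cut$ varies by at most $\varepsilon_{\rho(U)}$ on $U$. Nonempty subsets of thin sets are thin. It suffices to bound the probability that a thin crowded set exists.

Suppose that one does. Choose one, $U$, with $\rho=\rho(U)$ least, and let $d=d(U)$. By Lemma 4.2, we may assume that $\rho-d\ge\rho/7>0$. The choice of $\rho$ implies:

(∗) If $K$ is connected, $\rho(K)<\rho$, and $cut$ varies by at most $\varepsilon_\rho+5\varepsilon$ on $K$, then $|K|\le n^2+1$.

Pick $x^0\in U$ and pass to the coordinates $y=x\oplus x^0$, so that $0\in U$. The function

$$f(y)=cut(x^0\oplus y)-cut(x^0)$$

is linear in $\Psi(y)$. The coefficient of $y_uy_v$ is $\pm2w(u,v)$, with the sign determined by $x^0_u$ and $x^0_v$. Enclose $f(U)$ in an interval $J$ of length $\varepsilon_\rho+\varepsilon$ whose ends are multiples of $\varepsilon$. Since $0\in J$, there are $O(n^2)$ possibilities for $J$.

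*Building a basis.* We maintain a list $y_1,\dots,y_j$ of points of $U$ whose vectors $\Psi(y_i)$ are linearly independent. It is initially empty. With each $y_i$ we keep $\hat f_i$, a nearest multiple of $\varepsilon/n^3$ to $f(y_i)$.

Call a point $y\in\{0,1\}^n$ *known* if $\Psi(y)=\sum_i\lambda_i\Psi(y_i)$ with all $|\lambda_i|\le n$, and $\sum_i\lambda_i\hat f_i$ is within $\varepsilon$ of $J$. The first condition implies

$$\Big|f(y)-\sum_i\lambda_i\hat f_i\Big|\le\varepsilon. \tag{7}$$

So $f$ varies by at most $\varepsilon_\rho+5\varepsilon$ on the known points. The point 0 is always known.

While $j<\rho$, perform the following round. Let $K$ be the component of 0 in the set of known points. Since $\rho(K)\le j<\rho$, we have $|K|\le n^2+1$ by (∗), and also $U\not\subseteq K$. As $U$ is connected, some $y\in U-K$ is adjacent to $K$. This $y$ is not known, although $f(y)\in J$. By (7), there are only two possibilities.

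1. $\Psi(y)$ is outside the span of the $\Psi(y_i)$. Then append $y$ to the list.
2. $\Psi(y)$ is in the span, and some $|\lambda_i|>n$. Then replace the first such $y_i$ by $y$.

The second rule follows the construction of barycentric spanners in [AWER04].

To count the rounds, consider the index of the lattice generated by the $\Psi(y_i)$ in the lattice of all integer points of their span. Appending a point does not lower this index, since the old quotient group embeds in the new one. A replacement multiplies it by more than $n$. An integer lattice has covolume at least 1, and each $\Psi(y_i)$ has Euclidean length at most $n$. So the index never exceeds $n^\rho$. Hence there are at most $2\rho$ rounds.

*Counting the lists.* The set of known points, and so $K$, is determined by $J$, the current list, and the numbers $\hat f_i$. Neither the weights nor $x^0$ are needed to compute it. A round is therefore specified by two numbers:

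- the index of $y$ among the at most $(n^2+1)(n+1)^k$ neighbors of $K$;
- the rounded value of $f(y)$, which has $O(n^5)$ possibilities.

So the final list belongs to a family of $n^{O(k\rho)}$ lists that does not depend on the weights.

At most $kd$ coordinates are nonzero somewhere on $U$. To see this, grow $U$ from 0 by adding adjacent points. A point that brings in new coordinates brings at most $k$, and it raises the dimension. We record $x^0$ on these coordinates, which multiplies the count by at most $2^{k\rho}$.

*The probability of one list.* Fix a final list with the above properties, and the recorded part of $x^0$. As in [ETSC17], we cancel the terms that depend on the rest of $x^0$.

The matrix with rows $y_1,\dots,y_\rho$ has rank $d$. Choose a $d\times d$ minor of greatest absolute value, say on rows $1,\dots,d$. This value is at most $n^d$. By Cramer's rule, each $y_i$ with $i>d$ equals $\sum_{l\le d}a_{il}y_l$ with $|a_{il}|\le1$. In the expressions

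$$g_i=f(y_i)-\sum_{l\le d}a_{il}f(y_l),\qquad d<i\le\rho,$$

the terms of $f$ of degree one cancel. So the $g_i$ are linear forms in the weights, determined by the data we have fixed. Since $|f|\le\varepsilon_\rho$ on $U$, each has absolute value $O(n^3\varepsilon)$.

The integer matrix with rows $\Psi(y_i)$ has rank $\rho$. So the $d$ chosen columns extend to a nonzero $\rho\times\rho$ minor, and the added columns must belong to products $y_uy_v$. The row operations that define the $g_i$ make this minor block triangular. Hence the coefficient matrix of the $g_i$ has a minor of order $\rho-d$ and absolute value at least $n^{-d}$. By Lemma 2.1, the probability that all $g_i$ are this small is at most

$$n^d\big(O(n^3)\,\phi\varepsilon\big)^{\rho-d}.$$

Now sum over all $\rho$ and all lists, using $\rho-d\ge\max\{1,\rho/7\}$. The total is at most

$$\frac1t\sum_{\rho\ge1}n^{O(k\rho)}\,n^{-Ak\rho/7},$$

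where the implied constant does not depend on $A$. For large enough $A$, this is at most $1/t$. □

**Proof of Theorem 4.1:** Any $n^2+1$ consecutive moves of a strictly monotone sequence visit $n^2+2$ distinct points, and these form a crowded set. By Lemma 4.3, except with probability $1/t$, every such stretch changes $cut$ by more than $\varepsilon$. Two values of $cut$ differ by at most $n^2$. So

$$L\le(n^2+1)(n^2/\varepsilon+1)\le t\phi n^{O(k)}.$$

Since $L\le2^n$ always, integrating the tail bound gives an expectation of at most $(n+1)L_1$. □

## 5 CONCLUSIONS

When all pair weights are independent and uniform, the longest pairwise exchange descent has polynomial expected length for two-way partitioning. For linear arrangement, its length is $2^{\Theta(\sqrt{n\log n})}$ with high probability. So random real weights alone cannot account for the speed of pairwise exchange on a line. A polynomial bound in this model must also use the starting arrangement or the rule that selects the exchange. Our lower bound says nothing about a random start or about steepest descent. We also leave open whether Theorem 2.1 is tight for single insert.
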